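# THE OPTIMAL CONDITION NUMBER EXPONENT OF LOCAL FILTERS FOR GRIDDED COVARIANCE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a stationary random field in dimension $d\ge2$, with spectral density comparable to $(1+|\omega|)^{-\alpha}$, $\alpha>d$, be observed on a regular grid with $n+1$ points per side in a fixed cube. When $\alpha$ is a multiple of four, an iterated discrete Laplacian is known to give a filtered covariance matrix with bounded condition number. This paper determines, for every $\alpha>d$, the best growth exponent attainable by a nonsingular filter of fixed, sufficiently large width. The optimal condition number is $n^{2\theta(1-\theta)+o(1)}$, where $\theta$ is the fractional part of $\alpha/2$. For filters that repeat a single stencil of such width, the optimal order is $n^{4\vartheta(1-\vartheta)}$, where $\vartheta$ is the fractional part of $\alpha/4$. Thus, although the field is stationary, letting the stencil vary in space gains a power of $n$ whenever $\alpha$ is not a multiple of four.

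**Key words.** Condition number, difference filter, lower bound, Matérn covariance, fixed-domain asymptotics

## 1. Introduction

Likelihood computations for random fields rest on linear solves with the covariance matrix, and these solves become harder as the observations fill a fixed region. Stein, Chen, and Anitescu [14] showed that differencing can remove the ill-conditioning. If the spectral density is comparable to $(1+|\omega|)^{-4\tau}$, then $\tau$ applications of the discrete Laplacian $\Delta$ to gridded data leave a covariance matrix with bounded condition number. They asked what difference filters can do for other exponents, odd ones in particular, and their one-dimensional experiments showed a reduced but growing condition number. They also sought filters of full rank, which preserve the maximum likelihood estimate. We determine how far any such local filter can go.

Several lines of work are related. Chen [4] studied discrete Laplacian preconditioning for scattered sites. Banded preconditioners give bounded condition numbers for Toeplitz matrices whose symbols have zeros of even order [2, 3], whereas zeros of arbitrary order have been treated with dense sine transform preconditioners [11]. Multilevel transformations, such as sparse inverse Cholesky factors [12] and interpolets [8], are also effective, but their coarse rows combine observations that lie far apart. These results do not determine what can be achieved when every row is local.

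Throughout, $Z$ is a real stationary field on $\mathbb R^d$, $d\ge2$, with spectral density
$$f(\omega)\asymp(1+|\omega|)^{-\alpha},\qquad \alpha>d. \tag{1.1}$$
Let $K$ be the covariance matrix of $Z(j/n)$, $j\in\{0,\dots,n\}^d$. Taking the unit cube loses no generality, since (1.1) is preserved by rescaling. A *filter* is a real matrix $L$ with columns indexed by the grid. It has *width* $b$ if the support of each row has diameter at most $b$ in the maximum norm. We write $\kappa(LKL^T)$ for the spectral condition number, $A\lesssim B$ for $A\le CB$ with $C$ independent of $n$, and $A\asymp B$ when both $A\lesssim B$ and $B\lesssim A$.

Define integers $r,\tau$ and numbers $\theta\in(0,1]$, $\vartheta\in[0,1)$ by
$$s=\alpha/2=r-1+\theta,\qquad \alpha/4=\tau+\vartheta,$$
and put
$$\gamma=2\theta(1-\theta),\qquad \gamma_0=4\vartheta(1-\vartheta).$$
Note that $r\ge2$. Using $\theta=1$ instead of $\theta=0$ for even $\alpha$ does not change $\gamma$.

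Section 2 shows that a nonsingular filter of fixed width cannot do better than $n^\gamma$, and that the best single stencil gives $n^{\gamma_0}$. Section 3 contains the main result, a nonsingular filter of fixed width with condition number $n^{\gamma+o(1)}$. Section 4 specializes the results to the Matérn model.

The exponent $\gamma$ has a simple origin. For $1/n\le|\omega|\le1$, the ratio of $|\omega|^{2r}+n^{-2\theta}|\omega|^{2r-2}$ to $|\omega|^\alpha$ varies by a factor of order $n^\gamma$. A sum of squared differences realizes this symbol, but it uses several rows per observation. The difficulty is to use exactly one row per observation while keeping all rows local.

## 2. Lower bounds

The first bound holds for every local preconditioner, whether or not it comes from a filter. In this section, constants depend only on $f$ and $b$, and $n$ is sufficiently large.

**Theorem 2.1.** *Assume (1.1). Let $M$ be real, symmetric, and positive definite, with $M(j,l)=0$ for $|j-l|_\infty>b$. Then the ratio of the extreme eigenvalues of $MK$ is $\gtrsim n^\gamma$. In particular, $\kappa(LKL^T)\gtrsim n^\gamma$ for every nonsingular filter $L$ of width $b$.*

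For a nonzero real stencil $\ell=(\ell_i)_{i\in\{0,\dots,b\}^d}$, which may depend on $n$, let $L_\ell$ be the filter that produces
$$\sum_i\ell_i\,Z((j+i)/n),\qquad j\in\{0,\dots,n-b\}^d.$$
The iterated Laplacian of [14] has this form.

**Theorem 2.2.** *Assume (1.1) with $d\ge2$. Every such stencil satisfies $\kappa(L_\ell KL_\ell^T)\gtrsim n^{\gamma_0}$. The stencil of $\Delta^\tau(\Delta-n^{-2\vartheta})$, with $b=2\tau+2$, satisfies the reverse inequality.*

By eigenvalue interlacing, the lower bound persists however $L_\ell$ is augmented with further rows. One checks that $\gamma_0>\gamma$ unless $\alpha$ is a multiple of four.

### 2.1. Wave packets

Write $\hat a(\omega)=\sum_ja_je^{i\omega^Tj}$. By the aliasing formula [14, (3.2)], after multiplying $K$ by $n^{\alpha-d}$ we have
$$a^*Ka=\int_{[-\pi,\pi]^d}g\,|\hat a|^2\,d\omega,\qquad g(\omega)\asymp(n^{-1}+|\omega|)^{-\alpha}\ \text{ on }[-\pi,\pi]^d,$$
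where $g$ is periodic. We use this scaling throughout §2.

Fix a nonzero smooth function $\varphi\ge0$ supported in $(1/4,3/4)^d$. Let $a_\xi$ be the unit vector proportional to $\varphi(j/n)e^{-i\xi^Tj}$. Summation by parts gives, for every $k$,
$$|\hat a_\xi(\omega)|^2\le C_kn^d(1+n|\omega-\xi|)^{-k},\qquad\omega\in\xi+[-\pi,\pi]^d. \tag{2.1}$$
Since $\varphi\ge0$, we also have
$$|\hat a_\xi(\omega)|^2\gtrsim n^d\quad\text{for }|\omega-\xi|\le1/(dn). \tag{2.2}$$

Both $g(\omega)/g(\xi)$ and its reciprocal are $\lesssim(1+n|\omega-\xi|)^\alpha$. Hence $a_\xi^*Ka_\xi\lesssim g(\xi)$. By Parseval's identity and the Cauchy–Schwarz inequality,
$$a_\xi^*K^{-1}a_\xi=\sup_y\frac{|y^*a_\xi|^2}{y^*Ky}\lesssim\int\frac{|\hat a_\xi|^2}{g}\,d\omega\lesssim\frac1{g(\xi)}.$$
The product of these two quadratic forms is at least one, so
$$a_\xi^*K^{-1}a_\xi\asymp(n^{-1}+|\xi|)^\alpha,\qquad \xi\in[-\pi,\pi]^d. \tag{2.3}$$

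We need one more fact. Let $q$ be a trigonometric polynomial of bounded degree with bounded coefficients. If its root mean square over $|\omega|\le1/(dn)$ is $\lesssim n^{-a}$ for some $a>0$, then
$$|\partial^\beta q(0)|\le C_\beta\, n^{|\beta|-a}\quad\text{for every }\beta. \tag{2.4}$$
This is immediate for $|\beta|\ge a$. The Taylor polynomial of degree less than $a$ differs from $q$ by $O(n^{-a})$ on the ball, so the remaining cases follow by rescaling the ball and using the equivalence of norms on polynomials.

### 2.2. Proof of Theorem 2.1

Let $\kappa$ be the eigenvalue ratio, and scale $M$ so that $\kappa^{-1}K^{-1}\preceq M\preceq K^{-1}$. Put $q(t)=a_\xi^*Ma_\xi$ with $\xi=(t,0,\dots,0)$. This is an even trigonometric polynomial of degree at most $b$. By (2.3),
$$\kappa^{-1}(n^{-1}+|t|)^\alpha\lesssim q(t)\lesssim(n^{-1}+|t|)^\alpha,\qquad|t|\le\pi.$$
Thus (2.4) applies with $a=\alpha$. Take $t=n^{-\theta}\ge1/n$. Only even powers occur in the Taylor expansion of $q$, so
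$$q(t)\lesssim\sum_{k\le2r-2}n^{k-\alpha}t^k+t^{2r}\lesssim n^{-2\theta}t^{2r-2}+t^{2r}=2t^{2r}.$$
Therefore $\kappa\gtrsim t^{\alpha-2r}=n^\gamma$. For a filter, take $M=L^TL$. ∎

### 2.3. Proof of Theorem 2.2

The quadratic form of $L_\ell KL_\ell^T$ is $\int g|\hat\ell|^2|\hat a|^2\,d\omega$. Scale $\ell$ so that the largest eigenvalue is one. Testing with $a_\xi$ and using (2.2), we find that the mean of $|\hat\ell|^2$ over $|\omega-\xi|\le1/(dn)$ is $\lesssim(n^{-1}+|\xi|)^\alpha$. Integrating over $\xi$ shows that the coefficients of $\ell$ are bounded. Taking $\xi=0$ then gives (2.4) for $\hat\ell$, with $a=s=2\tau+2\vartheta$.

We now use a parity argument of the kind familiar from lattice fermions [10]. Put $t=n^{-\vartheta}$. The imaginary part of $\hat\ell$ is odd and the sphere $|\xi|=t$ is connected, so the imaginary part vanishes at some $\xi$ on that sphere. The real part is even, and hence
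$$|\hat\ell(\xi)|\lesssim n^{2\tau-s}t^{2\tau}+t^{2\tau+2}=2t^{2\tau+2}.$$
Write $\lambda=1+n|\omega-\xi|$. Then $|\omega|\le t\lambda$ and
$$|\nabla\hat\ell(\omega)|\lesssim\sum_{k=1}^{2\tau+1}n^{k-s}|\omega|^{k-1}+|\omega|^{2\tau+1}\lesssim nt^{2\tau+2}\lambda^{2\tau+1}.$$
Integrating from $\xi$ gives $|\hat\ell(\omega)|\lesssim(t\lambda)^{2\tau+2}$. By (2.1), the Rayleigh quotient of $a_\xi$ is $\lesssim t^{4\tau+4-\alpha}=n^{-\gamma_0}$. This proves the lower bound.

For the stated stencil,
$$g|\hat\ell|^2\asymp|\omega|^{4\tau}(|\omega|^2+t^2)^2(n^{-1}+|\omega|)^{-\alpha}.$$
This function is bounded. It is $\gtrsim t^{4-4\vartheta}=n^{-\gamma_0}$ for $|\omega|\ge1/n$, because $|\omega|^2+t^2\ge|\omega|^{2\vartheta}t^{2-2\vartheta}$. As in [14, §3.1], the remaining ball can be discarded: its contribution to $\int|\hat a|^2=(2\pi)^d|a|^2$ is at most $(2/n)^d(n+1)^d|a|^2\le4^d|a|^2$. ∎

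## 3. A filter attaining the exponent

**Theorem 3.1.** *Assume (1.1) with $d\ge2$. There are a width $b_*$, depending only on $d$ and $\alpha$, and a constant $C$, depending only on $f$, such that for all sufficiently large $n$ some nonsingular filter $L$ of width $b_*$ satisfies*
$$\kappa(LKL^T)\le n^\gamma\exp\Big(C\sqrt{\log n\,\log\log n}\Big).$$

Together with Theorem 2.1, this identifies the optimal exponent.

**Corollary 3.2.** *Under the same assumptions, for each fixed $b\ge b_*$, the infimum of $\kappa(LKL^T)$ over nonsingular filters of width $b$ is $n^{\gamma+o(1)}$.*

We build the filter on a coarse lattice and refine it repeatedly. At each refinement, a coarse row is recovered as a weighted sum of local fine rows. Its inputs travel through separate regions that meet only along sets of codimension two, and forcing them to meet there costs only a logarithmic factor.

Three ingredients are borrowed. Writing a long-range difference as a sum along paths is the basic device of support-graph preconditioning [1]. Averaging over a fan of paths is the method of random paths for electrical networks [9]. Splitting a long row by means of extra variables is matrix stretching [7].

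### 3.1. Local systems

In §§3.1–3.4, the *order* $r$ is any positive integer. Let $\mathcal P$ be the space of polynomials on $\mathbb R^d$ of degree less than $r$. For $p\in\mathcal P$, let $\nabla^{r-1}p$ be the constant vector of its derivatives of order $r-1$.

A *lattice* of size $N\ge2$ and spacing $h$ is a translate of $h\{0,\dots,N-1\}^d$. Sites at distance $h$ are neighbors. A *state* $X$ assigns to each site $x$ a polynomial $p_x\in\mathcal P$ and a prescribed number of real *auxiliary variables*. The largest such number is the *load*.

Given a *mass* $\varepsilon\in[0,1]$, the vector $\xi_x(X)$ of *local coordinates* at $x$ consists of

1. the auxiliary variables at $x$ and at its neighbors;
2. the numbers $h^{|\beta|-r+1}\partial^\beta(p_{x'}-p_x)(x)$, for $|\beta|<r$ and $x'$ a neighbor of $x$;
3. the entries of $\varepsilon\nabla^{r-1}p_x$.

Put $\|X\|^2=\sum_x|\xi_x(X)|^2$. This seminorm vanishes exactly when the auxiliary variables vanish and all $p_x$ equal one polynomial, which must have degree less than $r-1$ if $\varepsilon>0$. The substitution $x\mapsto x/h$, $p\mapsto h^{1-r}p(h\,\cdot)$ preserves local coordinates, so the spacing may be chosen freely.

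A *row at $x$* is a functional $a^T\xi_x(X)$, and its *weight* is the least possible $|a|$. A *system* $A$ is a family of rows of weight at most one that forms a basis of the functionals vanishing on the null space of $\|\cdot\|$. Let $\sigma(A)$ be the least $\sigma\ge1$ such that
$$\|X\|\le\sigma|AX|\quad\text{for all }X. \tag{3.1}$$
By linear independence, the number of rows at a site is bounded in terms of $d$, $r$, and the load. To show that a family of rows of weight at most one is a system, it suffices to prove (3.1) and to count the rows.

**Proposition 3.3.** *Let $d\ge2$, $r\ge2$, and $m_0=2\cdot3^d+1$. There are $N_0$ and $C$, depending only on $d$ and $r$, with the following property. For all powers of two $N_1,N_2\ge N_0$, there is a system of order $r$, size $N=N_1N_2$, mass $1/N_2$, and load at most $m_0$, for which*
$$\sigma\le\exp\Big(C\sqrt{\log N\,\log\log N}\Big).$$

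The proposition follows from two lemmas, both for $d\ge2$ and $r\ge1$. The first keeps the load from growing.

**Lemma 3.4.** *For every $m$, there is a power of two $J$ such that any system $A$ of size $N$, mass $\varepsilon$, and load at most $m$ yields a system $A'$ of size $JN$, mass $\varepsilon/J$, and load at most $m_0$, with $\sigma(A')\le C\sigma(A)$. Here $J$ and $C$ depend only on $d,r,m$.*

**Lemma 3.5.** *There are $m_1,\Lambda_0,C$, depending only on $d$ and $r$, such that for every power of two $\Lambda\ge\Lambda_0$, any system $A$ of size $N$, mass $\varepsilon$, and load at most $m_0$ yields a system $A'$ of size $\Lambda N$, mass $\varepsilon/\Lambda$, and load at most $m_1$, with*
$$\sigma(A')\le C\big(\log\Lambda+\varepsilon\Lambda^C\big)\,\sigma(A)+\Lambda^C.$$

Once the mass is small, the powers of $\Lambda$ in Lemma 3.5 enter only additively. They therefore do not compound from one refinement to the next.

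### 3.2. Proof of Lemma 3.4

The *quantities* of a coarse site $c$ are its own auxiliary variables and its local coordinates of types 2 and 3. Choose $J$ larger than both the number of quantities and the number of rows at any site, and number each of these from zero. Replace $c$ by a block of $J^d$ fine sites, labeled by $\{0,\dots,J-1\}^d$. We introduce three kinds of rows.

First, along a spanning tree of each block, take as rows the type 2 coordinates of the differences of adjacent polynomials. The polynomial at the root plays the part of $p_c$.

Second, consider quantity $i$ of $c$. Let $S$ be the set of fine sites whose first or second label is $i$, in the blocks of those $c'$ with $|c'-c|_\infty\le1$. This set is connected. Put one variable, a copy of the quantity, at each site of $S$, and take as rows the differences along a spanning tree rooted in the block of $c$.

- If the quantity is an auxiliary variable, the root copy plays its part.
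- If it is of type 2, for the neighbor $c'$, choose the root $x$ adjacent to a site $x'$ in the block of $c'$. Add the row that subtracts from the root copy the quantity computed from $p_{x'}-p_x$.
- If it is of type 3, add the corresponding row using the polynomial at the root of $S$.

Third, for row $k$ at $c$, put a variable $s_i$ at the site labeled $(i,k,0,\dots,0)$, for $0\le i<J$. With $s_{-1}=0$, take the rows
$$s_i-s_{i-1}-\big(\text{the terms of row $k$ involving quantities numbered }i\big),$$
reading those quantities from their copies at that site. Add the *final row* $s_{J-1}$.

Each site holds at most $2\cdot3^d$ copies and one running sum. Starting from a coarse state $X$, each nonfinal row defines one new variable in terms of earlier ones, so the number of rows is correct.

When the nonfinal rows vanish, the fine state has seminorm $\lesssim\|X\|$ and the final rows equal $AX$. In general, forward substitution changes the fine state and the final rows by at most a constant times the norm of the nonfinal rows, since all chains of substitutions have bounded length. This gives (3.1) with constant $C\sigma(A)$. All weights are bounded, and dividing the rows by a constant completes the proof. ∎

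### 3.3. Proof of Lemma 3.5

In this subsection, constants depend only on $d$ and $r$. Let the coarse lattice be $\{0,\dots,N-1\}^d$, with states $X=(X_c)$. Put $h=1/\Lambda$, and let the fine lattice be $h\mathbb Z^d\cap[-\frac12,N-\frac12)^d$. Let $B_c$ be the set of fine sites with $|x-c|_\infty\le2$, and put
$$E(x)^2=\sum_{|c-x|_\infty\le2}|\xi_c(X)|^2.$$

*Step 1: Signals.* Let $c'=c\pm\mathbf e_j$ be a neighbor of $c$, where $\mathbf e_j$ is the $j$th unit vector, and let $j'=j+1$ modulo $d$. Translate a fixed unisolvent set for $\mathcal P$ by $c+R_0\mathbf e_{j'}$, where $R_0$ is a large constant. A *signal* $e$ from $c'$ to $c$ is a functional
$$y_e(X)=(p_{c'}-p_c)(z_e)+v_e+\mu_e.$$
Here $z_e$ belongs to the translated set, $v_e$ is zero or an auxiliary variable at $c'$, and $\mu_e$ is zero or an entry of $\varepsilon\nabla^{r-1}p_c$. We take all such choices, so each edge carries a bounded number of signals. Every row at $c$ is a combination, with bounded coefficients, of the signals into $c$ and the auxiliary variables at $c$.

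*Step 2: Junctions and paths.* Define $\Pi x=(\sum_ix_i,\sum_iix_i)\in\mathbb R^2$. For a small constant $\eta$, let
$$\Gamma=\{o\in\ker\Pi:|o|\le\eta\},\qquad\Gamma_h=\Gamma\cap h\mathbb Z^d.$$
Then $\#\Gamma_h\asymp\Lambda^{d-2}$. We call $c+\Gamma$ the *junction* of $c$; it is a single point when $d=2$. Let $\rho(x)$ be the distance from $x$ to the union of the junctions. For $t\ge h$, the number of sites of $B_c$ with $\rho\le t$ is $\lesssim\Lambda^dt^2$. Summing over dyadic values of $t$ gives
$$\sum_{x\in B_c}\frac{h^2}{(\rho(x)+h)^2}\lesssim\Lambda^{d-2}\log\Lambda. \tag{3.2}$$

Assign closed intervals $I_e\subset(0,\eta)$ to the signals on each edge, with lengths and mutual distances bounded below. Let $\Omega_e$ be the union of the curves
$$t\mapsto o+(1-t)c'+tc+\lambda\min(t,1-t)\,\mathbf e_{j'},\qquad0\le t\le1, \tag{3.3}$$
over $o\in\Gamma$ and $\lambda\in I_e$. For small $\eta$,
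$$\operatorname{dist}(x,\Omega_{e'})\gtrsim\rho(x)\qquad\text{for }x\in\Omega_e,\ e'\ne e. \tag{3.4}$$

To prove this, note that $\rho(x)\le2\min(t,1-t)$. If the two edges have no common endpoint, (3.4) is clear. Otherwise apply $\Pi$, which removes $o$. If the edges coincide, the bound follows because $\Pi\mathbf e_j$ and $\Pi\mathbf e_{j'}$ are independent and the slopes are separated. If they share one endpoint, the images lie in narrow cones about two of the $2d$ distinct directions $\pm(1,i)$, and the bound follows again.

By (3.4), there are smooth functions $\zeta_e$ with disjoint supports such that

- $\zeta_e=0$ where $\rho<h$ or $\operatorname{dist}(\cdot,\Omega_e)>\eta$;
- $\zeta_e=1$ near every $x$ with $\rho(x)\ge Ch$ and $\operatorname{dist}(x,\Omega_e)\le dh$;
- $|\partial^\beta\zeta_e|\lesssim(\rho+h)^{-|\beta|}$ for $|\beta|\le r$.

Indeed, one can take a cutoff of $\operatorname{dist}(\cdot,\Omega_e)/\rho$ times a cutoff of $\rho/h$, with both distances replaced by regularized distances. A regularized distance is comparable to the distance, and its derivatives of order $k$ are $O(\mathrm{dist}^{1-k})$ [13, Chapter VI].

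For each $o\in\Gamma_h$ and $\lambda\in I_e\cap h\mathbb Z$, choose a self-avoiding path of neighboring fine sites from $c'+o$ to $c+o$ that stays within $dh$ of (3.3). These are the *paths of $e$*. Since $\mathbb R^d=\ker\Pi\oplus\operatorname{span}(\mathbf e_j,\mathbf e_{j'})$, a visit to $x$ determines $o$ up to $O(h)$ and $\lambda$ up to $O(h/(\rho(x)+h))$. The fraction of the paths of $e$ that visit $x$ is therefore $\lesssim\nu_x$, where
$$\nu_x=\frac{h^{d-1}}{\rho(x)+h},\qquad\sum_{x\in B_c}\nu_x^2\lesssim\Lambda^{2-d}\log\Lambda. \tag{3.5}$$

*Step 3: A function that carries the signals.* For $x$ within distance one of the edge of $e$, let $x^*$ be the point where the line through $z_e$ and $x$ meets the hyperplane through $c$ orthogonal to $\mathbf e_{j'}$. Put
$$\chi_e(x)=\chi\big((x^*-c')^T(c-c')\big),$$
where $\chi$ is smooth, equal to $0$ on $(-\infty,0.4]$ and to $1$ on $[0.6,\infty)$. For large $R_0$, the function $\chi_e$ has bounded derivatives, equals $0$ within $1/4$ of $c'$, and equals $1$ within $1/4$ of $c$. It is constant along lines through $z_e$.

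Let $H_c(x)=(\sum_i(x_i-c_i))^{r-1}$. For large $R_0$, both $H_c(z_e)$ and $H_{c'}(z_e)$ are at least one. Define
$$u_e=(1-\chi_e)\Big(p_{c'}+v_e\frac{H_{c'}}{H_{c'}(z_e)}\Big)+\chi_e\Big(p_c+y_e\frac{H_c}{H_c(z_e)}\Big).$$
Let $T_x$ denote the Taylor polynomial of degree less than $r$ at $x$. The value $(T_xu_e)(z_e)$ depends only on the restriction of $u_e$ to the line through $x$ and $z_e$, near $x$. That restriction is a polynomial of degree less than $r$. Consequently,
$$(T_xu_e)(z_e)=\phi_e(x):=p_{c'}(z_e)+v_e+\chi_e(x)\mu_e. \tag{3.6}$$

Take a smooth partition of unity $(\psi_c)$ with bounded derivatives, where $\psi_c=1$ within $1/4$ of $c$ and $\psi_c=0$ for $|x-c|_\infty\ge3/4$. Set
$$u_0=\sum_c\psi_cp_c,\qquad u=u_0+\sum_e\zeta_e(u_e-u_0).$$
Then $u=p_c$ near the junction of $c$. If $c$ is a coarse site nearest to $x$, then
$$|\partial^\beta(u-p_c)(x)|\lesssim(\rho(x)+h)^{r-1-|\beta|}E(x),\qquad|\beta|\le r. \tag{3.7}$$
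Indeed, within $1/4$ of $c$, each relevant $u_e-u_0$ is an $O(E)$ multiple of $H_c$. The linear form defining $H_c$ vanishes on the junction, so $|\partial^\beta H_c|\lesssim\rho^{r-1-|\beta|}$ for $|\beta|<r$, and Leibniz's rule applies. Elsewhere $\rho$ is bounded below, and (3.7) is immediate.

*Step 4: Prolongation.* We now list a set $Y$ of fine variables, together with the values assigned to them by a linear map $Y=PX$. At the site $x$ they are

- the polynomial $p_x=T_xu$;
- for each signal $e$ with a path through $x$, a variable $w_{e,x}=\phi_e(x)-(T_xu)(z_e)$;
- if $x\in c+\Gamma_h$, a copy $v_x$ of the auxiliary variables at $c$;
- for each $c$ with $x\in B_c$, a *record*, consisting of the numbers $h\,\partial^\beta(p_c-p_x)(x)$, $|\beta|<r$, and $h$ times the auxiliary variables at $c$.

In $PX$, the coordinates of type 2 are $O(hE/(\rho+h))$, by (3.7) and Taylor's theorem. The records are $O(hE)$, and so are the coordinates of type 3, since the fine mass is $\varepsilon h$. The variables $v_x$ and $w_{e,x}$ are $O(E)$. By (3.6), they vanish or are absent unless $\rho(x)\lesssim h$. Hence (3.2) gives
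$$\|PX\|^2\lesssim\Lambda^{d-2}\log\Lambda\;\|X\|^2. \tag{3.8}$$

Define $R$ by letting $(RY)_c$ be the average of $(p_x,v_x)$ over $x\in c+\Gamma_h$. Then $RP=I$.

*Step 5: Rows that enforce the prolongation.* For arbitrary $Y$, the polynomial $p_x$ and the record of $c$ at $x$ determine a candidate $X_{c,x}$ for $X_c$, which equals $X_c$ when $Y=PX$. Let $W$ consist of

- the components of $X_{c,x}-X_{c,x'}$ along a spanning tree of $B_c$ rooted at $c$;
- the components of $p_x$, $w_{e,x}$, and $v_x$, each minus the value that $P$ would assign to it from the candidates at $x$.

These are rows of weight at most $\Lambda^C$. To see this, note that they involve only auxiliary variables, differences of neighboring fine polynomials, differences among $p_x$ and the candidate polynomials at $x$, and $\varepsilon\nabla^{r-1}$ of those candidates. All of these are combinations of fine local coordinates with coefficients $O(\Lambda)$.

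Use the candidates in place of the records as coordinates of $Y$. Each row of $W$ then defines one variable from earlier ones, starting with the root values $X^1=(X_{c,c})$. So $W$ has $\dim Y-\dim X$ rows, and forward substitution gives
$$|Y-PX^1|\le\Lambda^C|WY|.$$
Here $|\cdot|$ is the Euclidean norm of all variables, each polynomial being represented by its derivatives at its own site. In this norm $P$ and $R$ are bounded by $\Lambda^C$. From now on put
$$X=RY,\qquad Y^0=Y-PX=(I-PR)(Y-PX^1).$$
It follows that
$$|Y^0|+\|Y^0\|\le\Lambda^C|WY|. \tag{3.9}$$

*Step 6: Splitting the coarse rows.* Let $x_0,\dots,x_k$ be a path of a signal $e$ into $c$. Put $U_x=p_x(z_e)+w_{e,x}$. Let $\mu_{e,x}$ be $\mu_e$ computed from $X_{c,x}$, and let $v_{e,x_0}$ be the copy of $v_e$ at $x_0$. Consider
$$(v_{e,x_0}-w_{e,x_0})+\sum_{i<k}\Big[U_{x_i}-U_{x_{i+1}}+\big(\chi_e(x_{i+1})-\chi_e(x_i)\big)\mu_{e,x_i}\Big]+w_{e,x_k}. \tag{3.10}$$
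Each of these $k+2$ terms is a row of bounded weight, because the increments of $\chi_e$ are $O(h)$ and $\mu_{e,x}$ has weight $O(\Lambda)$. On $PX$ we have $U_x=\phi_e(x)$, so the last term equals $y_e(X)$ and every other term vanishes.

For arbitrary $Y$, the sum (3.10) telescopes to
$$(p_{x_0}-p_{x_k})(z_e)+v_{e,x_0}+\sum_{i<k}\big(\chi_e(x_{i+1})-\chi_e(x_i)\big)\mu_{e,x_i}.$$
The increments of $\chi_e$ sum to one. The average over all paths of $e$ is therefore $y_e(RY)$ plus $\varepsilon$ times a functional that vanishes on the range of $P$, involves only $B_c$, and has coefficients at most $\Lambda^C$.

Now let $Q$ be a row of $A$ at $c$, expressed as in Step 1. Replace each signal by the path average of (3.10), and each auxiliary variable by the average of its copies on $c+\Gamma_h$. Grouping the terms by site gives rows $t_{Q,x}$, $x\in B_c$, of weight $\lesssim\nu_x$. They satisfy
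$$\sum_Q\Big|\sum_xt_{Q,x}(Y)-Q(X)\Big|^2\le\varepsilon^2\Lambda^C|Y^0|^2 \tag{3.11}$$
and
$$t_{Q,x}(PX)=\begin{cases}Q(X)/\#\Gamma_h,&x\in c+\Gamma_h,\\0,&\text{otherwise.}\end{cases} \tag{3.12}$$

For each $Q$, introduce a flow $F_Q$ on a rooted spanning tree of $B_c$. It has one auxiliary variable per edge, stored at the endpoint farther from the root. Add the rows
$$g_{Q,x}=\nu_x^{-1}\big(t_{Q,x}(Y)+h^d\operatorname{div}F_Q(x)\big),\qquad x\in B_c,$$
where $\operatorname{div}$ denotes net outflow. These rows have bounded weight. For each $Q$ there is one more row than there are flow variables, so $W$ and $g$ together have the correct number of rows. The load is bounded by a constant $m_1$.

*Step 7: Stability.* Divergences sum to zero, so $\sum_x\nu_xg_{Q,x}=\sum_xt_{Q,x}(Y)$. By (3.5), (3.9), (3.11), and the Cauchy–Schwarz inequality,
$$|AX|\lesssim(\Lambda^{2-d}\log\Lambda)^{1/2}|g|+\varepsilon\Lambda^C|WY|. \tag{3.13}$$
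Combining this with (3.1) and (3.8) gives
$$\|PX\|\lesssim\sigma(A)\big(\log\Lambda\,|g|+\varepsilon\Lambda^C|WY|\big).$$

It remains to bound the flows. We have
$$h^d\operatorname{div}F_Q(x)=\nu_xg_{Q,x}-t_{Q,x}(PX)-t_{Q,x}(Y^0).$$
By (3.12), the middle term is controlled by $|AX|$, with no factor $\sigma(A)$. A flow on a tree is recovered from partial sums of its divergence. Thus (3.9) and (3.13) give $|F|\le\Lambda^C(|g|+|WY|)$.

The full fine state has seminorm $\lesssim\|PX\|+\|Y^0\|+|F|$. Dividing the rows of $W$ by $\Lambda^C$ and the rows $g$ by a constant yields a system with the required bound. ∎

### 3.4. Proof of Proposition 3.3

A *round* consists of Lemma 3.5 followed by Lemma 3.4. It multiplies the size by any prescribed power of two above a constant $q_0$, divides the mass by the same factor, and keeps the load at most $m_0$.

Put $l=\lceil\sqrt{\log N\log\log N}\,\rceil$ and $q=2^l$. We have $q\ge q_0$ if $N_0$ is large. A power of two in $[q_0,N]$ is either smaller than $q$ or a product of powers of two in $[q,q^2)$. It can therefore be realized in $k\le1+(\log_2N)/l$ rounds, with mass at most $q^{-i}$ before round $i+1$. The successive stability constants satisfy
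$$\sigma_{i+1}\le Cl\,(1+q^{C-i})\,\sigma_i+q^C.$$
Since $\prod_{i\ge0}(1+q^{C-i})\le q^{C'}$ and $k\log(Cl)\lesssim l$, we obtain $\sigma_k\le e^{C''l}\sigma_0$.

Start with order $r-1$, size $2$, mass $0$, and no auxiliary variables. Any maximal independent subfamily of the local coordinates is a system. Refine it to size $N_1$.

Next raise the order, working with spacing one. For $p_x$ of degree less than $r$, apply the old rows to the auxiliary variables and the Taylor polynomials of degree less than $r-1$ of $p_x$ at $x$. Add all entries of $\nabla^{r-1}p_x$ as rows. The old local coordinates, together with these entries at $x$ and its neighbors, are bounded combinations of the local coordinates of order $r$ and mass one, and conversely. We have added equally many rows and variables, and the null space has the same dimension. After division by a constant, we therefore have a system of order $r$ and mass one, with $\sigma$ increased by at most a constant factor.

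Finally, refine this system by the factor $N_2$. ∎

### 3.5. Proof of Theorem 3.1

Return to $s=r-1+\theta$. For a data vector $y$, let $|y|_s$ be the least $H^s(\mathbb R^d)$ norm of a function taking the values $y$ on the grid. The covariance function is the reproducing kernel of a space whose norm is, by (1.1), equivalent to that of $H^s$. Hence
$$y^TK^{-1}y\asymp|y|_s^2. \tag{3.14}$$

Fix an integer $b_0\ge r$ with $b_0^d\ge\dim\mathcal P+m_0$. Choose a power of two $N$ with $b_0\le n/N<2b_0$, and put $h=1/N$. For large $n$, we can factor $N=N_1N_2$ as in Proposition 3.3 with $\varepsilon=1/N_2\asymp h^\theta$. Place the resulting system $A$ on the centers $c$ of the $N^d$ cells of side $h$ that partition the unit cube.

Each cell contains between $b_0$ and $2b_0+1$ grid points per side. Let $p_c\in\mathcal P$ be the least squares fit to $y$ on these points. As auxiliary variables, take $h^{1-r}$ times the coordinates of the residual in an orthonormal basis of the residual space. There are at least $m_0$ of them, and each one that $A$ does not use is adjoined with a row of its own. This identifies data vectors $y$ with states $X$, and
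$$|Ay|\lesssim\|X\|\lesssim\sigma|Ay|. \tag{3.15}$$
As a filter, $A$ has width at most $b_*=6b_0+3$.

Fix a set in the cube that is unisolvent for polynomials of degree less than $r-1$. Let $By$ list the data at the grid points nearest to it. For large $n$, these points are uniformly unisolvent. With $\mathcal E=h^{d/2-\theta}\|X\|$, we claim that
$$\mathcal E+|By|\lesssim|y|_s\lesssim h^{-\theta(1-\theta)}\mathcal E+|By|. \tag{3.16}$$

For the first inequality, let $F\in H^s$ interpolate $y$, and let $U$ be a union of two adjacent cells. Choose $q\in\mathcal P$ so that all derivatives of $F-q$ of order less than $r$ have mean zero on $U$. The Bramble–Hilbert lemma, including its fractional form [6], and the embedding $H^s\subset L^\infty$ give
$$\|F-q\|_{L^\infty(U)}\lesssim h^{s-d/2}|F|_{H^s(U)}.$$
The choice of $q$ also gives $|\nabla^{r-1}q|\lesssim h^{-d/2}|F|_{H^{r-1}(U)}$. Since $\varepsilon\asymp h^\theta$, every local coordinate determined by the data in $U$ is
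$$\lesssim h^{\theta-d/2}\big(|F|_{H^s(U)}+|F|_{H^{r-1}(U)}\big).$$
Summing squares gives $\mathcal E\lesssim\|F\|_{H^s}$. The embedding also gives $|By|\lesssim\|F\|_{H^s}$.

For the second inequality, patch the $p_c$ together with a smooth partition of unity at scale $h$. Correct the values at the grid points with smooth bumps of radius $1/(2n)$. The resulting interpolant $F$ satisfies
$$|\partial^\beta(F-p_c)|\lesssim h^{r-1-|\beta|}\sum_{|c'-c|_\infty\le h}|\xi_{c'}(X)|,\qquad|\beta|\le r,$$
on the cell of $c$. On the unit cube, therefore,
$$|F|_{H^{r-1}}\lesssim h^{d/2}\varepsilon^{-1}\|X\|\lesssim\mathcal E,\qquad|F|_{H^r}\lesssim h^{d/2-1}\|X\|=h^{\theta-1}\mathcal E.$$
By Poincaré's inequality, the full norms of $F-q$ obey the same bounds for some polynomial $q$ of degree less than $r-1$. The cube has an extension operator that is bounded on all integer-order Sobolev spaces simultaneously [13, Chapter VI]. If $G$ is the extension of $F-q$, then
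$$\|G\|_{H^s}\lesssim\|G\|_{H^{r-1}}^{1-\theta}\|G\|_{H^r}^\theta\lesssim h^{-\theta(1-\theta)}\mathcal E.$$
By unisolvence, the coefficients of $q$ are $\lesssim|By|+\|G\|_\infty$. Adding to $G$ the product of $q$ with a fixed cutoff equal to one on the cube proves (3.16).

Now set
$$L=\begin{bmatrix}h^{d/2-\theta}A\\B\end{bmatrix}.$$
The number of rows of $B$ is the nullity of $A$, so $L$ is square. It has width $b_*$, and (3.15) and (3.16) give
$$|Ly|\lesssim|y|_s\lesssim\sigma h^{-\theta(1-\theta)}|Ly|.$$
Thus $L$ is nonsingular, and (3.14) yields $\kappa(LKL^T)\lesssim\sigma^2n^\gamma$. The bound on $\sigma$ in Proposition 3.3 completes the proof. ∎

## 4. The Matérn model

A Matérn covariance with smoothness $\nu>0$ satisfies (1.1) with $\alpha=2\nu+d$. Theorem 2.2 and Corollary 3.2 give the following optimal condition numbers for fixed, sufficiently large width.

| $\alpha$ | $\nu$ for $d=2$ | $\nu$ for $d=3$ | Single stencil | Nonsingular filter |
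|---|---|---|---|---|
| 3 | 1/2 | – | $n^{3/4}$ | $n^{1/2+o(1)}$ |
| 4 | 1 | 1/2 | $1$ | $n^{o(1)}$ |
| 5 | 3/2 | 1 | $n^{3/4}$ | $n^{1/2+o(1)}$ |
| 6 | 2 | 3/2 | $n$ | $n^{o(1)}$ |
| 7 | 5/2 | 2 | $n^{3/4}$ | $n^{1/2+o(1)}$ |

The single-stencil entry for $\alpha=4$ is the result of [14]. For the odd exponents raised there, the optimal exponent on grids in $d\ge2$ is $1/2$, and no Matérn model has a larger one. The contrast between the last two columns is greatest at $\alpha=6$, where the best single stencil gives linear growth and a spatially varying filter gives slower growth than any power of $n$.

## 5. Conclusions

For gridded observations in two or more dimensions with spectral density (1.1), the best growth exponent of a nonsingular filter of fixed, sufficiently large width is $2\theta(1-\theta)$. No local symmetric positive definite preconditioner has a smaller exponent, so requiring a square local factor costs no power of $n$. Requiring a single stencil does cost a power, except when $\alpha$ is a multiple of four.

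The construction is asymptotic. Its width and constants are large, and we make no claim about its performance on grids of practical size. We have not determined the true size of the factor $n^{o(1)}$, or the optimal exponent for spatially varying filters that discard some of the observations.

## References

[1] M. Bern, J. R. Gilbert, B. Hendrickson, N. Nguyen, and S. Toledo, *Support-graph preconditioners*, SIAM J. Matrix Anal. Appl., 27 (2006), pp. 930–951.

[2] R. H. Chan, *Toeplitz preconditioners for Toeplitz systems with nonnegative generating functions*, IMA J. Numer. Anal., 11 (1991), pp. 333–345.

[3] R. H. Chan and P. T. P. Tang, *Fast band-Toeplitz preconditioners for Hermitian Toeplitz systems*, SIAM J. Sci. Comput., 15 (1994), pp. 164–171.

[4] J. Chen, *On the use of discrete Laplace operator for preconditioning kernel matrices*, SIAM J. Sci. Comput., 35 (2013), pp. A577–A602.

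[5] T. Dupont, R. P. Kendall, and H. H. Rachford, Jr., *An approximate factorization procedure for solving self-adjoint elliptic difference equations*, SIAM J. Numer. Anal., 5 (1968), pp. 559–573. (An early use of a mesh-dependent shift in a local factor, as in Theorem 2.2.)

[6] T. Dupont and R. Scott, *Polynomial approximation of functions in Sobolev spaces*, Math. Comp., 34 (1980), pp. 441–463.

[7] J. F. Grcar, *Matrix Stretching for Linear Equations*, Report SAND90-8723, Sandia National Laboratories, 1990.

[8] H. Harbrecht and L. A. Rosi, *Optimal compression of kernel matrices by interpolets with application to high-dimensional approximation*, arXiv:2608.22560, 2026.

[9] R. Lyons and Y. Peres, *Probability on Trees and Networks*, Cambridge University Press, 2016.

[10] H. B. Nielsen and M. Ninomiya, *Absence of neutrinos on a lattice: I. Proof by homotopy theory*, Nuclear Phys. B, 185 (1981), pp. 20–40.

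[11] D. Noutsos, S. Serra-Capizzano, and P. Vassalos, *Essential spectral equivalence via multiple step preconditioning and applications to ill conditioned Toeplitz matrices*, Linear Algebra Appl., 491 (2016), pp. 276–291.

[12] F. Schäfer, M. Katzfuss, and H. Owhadi, *Sparse Cholesky factorization by Kullback–Leibler minimization*, SIAM J. Sci. Comput., 43 (2021), pp. A2019–A2046.

[13] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.

[14] M. L. Stein, J. Chen, and M. Anitescu, *Difference filter preconditioning for large covariance matrices*, SIAM J. Matrix Anal. Appl., 33 (2012), pp. 52–72.
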